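# Overfitting Governs Proper Comparative Learning on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative learning, labels come from a source class and the learner competes with a benchmark class. In model distillation the learner must also output a benchmark hypothesis. The known dimension for this benchmark-proper setting describes empirical risk minimization, which can be arbitrarily worse than the best learner.

We relate the best learner to overfitting, measured as the gap between the optimal benchmark error and the expected minimum training error of the agreement class. Consider any pair of partial, multiclass hypothesis classes with a finite set $\mathcal Z$ of possible labeled examples. The sample size at which the gap falls to $\epsilon$ determines the benchmark-proper sample complexity, up to a factor $\mathrm{poly}(1/\epsilon)\log(|\mathcal Z|/\delta)$ and a constant rescaling of $\epsilon$. One explicit deterministic learner, which trains on synthetic distributions, attains the upper bound.

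For a known teacher on a finite domain, we deduce that estimating the error of the best student takes as many examples as finding such a student, up to factors of the same form and one more logarithm. Some dependence on the domain is necessary. We give a pair of total binary classes on a countable domain whose optimal error can be estimated from $\tilde O(1/\epsilon^3)$ examples, but which has no benchmark-proper learner.

**Keywords:** PAC learning, comparative learning, proper learning, sample complexity

## 1. Introduction

For binary classes in the PAC framework, learnability is equivalent to uniform convergence, and every empirical risk minimizer (ERM) is a nearly optimal learner. Proper learning in more general settings is much less understood. There are learnable multiclass problems with no proper learner (Daniely and Shalev-Shwartz, 2014), and learnable problems on which ERM fails (Shalev-Shwartz et al., 2010). On infinite domains, proper learnability can even be independent of ZFC (Ben-David et al., 2019; Asilis et al., 2025). Asilis et al. (2025) ask when proper learning is possible and which learners achieve it.

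These questions are central to model distillation, where a student of a prescribed form must imitate a teacher. Comparative learning (Hu and Peale, 2023) models the teachers by a *source class* and the students by a *benchmark class*. Ashkezari and Urner (2025) introduced the *benchmark-proper* version, in which the output must be a student. They showed that their one-sided mutual graph dimension governs benchmark-ERM, and they gave particular pairs on which it bounds every proper learner from below. For general pairs it is only an upper bound. If the teacher is known and is itself a student, for example, no data is needed, whatever the dimension.

Their hard pairs have a common feature: some student fits the sample perfectly although every student is poor on the population. This is a stronger failure than a lack of uniform convergence, because the sample misrepresents even the *value* of the optimum. We show that on finite domains, at fixed accuracy and up to a logarithmic factor, it is the only obstacle to proper learning.

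One direction has well-known antecedents. Proper learning implies testing (Goldreich et al., 1998), and in agnostic problems learnability forces the minimum training error to converge to the optimal error (Shalev-Shwartz et al., 2010). Our main result is a converse, which to our knowledge is new even for a single class. Earlier reductions from refutation to learning (Vadhan, 2017; Kothari and Livni, 2018) produce improper binary classifiers. Earlier general lower bounds for distribution-free testing (Blais et al., 2021) use variants of the VC dimension.

Our learner runs exponential weights on the domain, as do Trevisan et al. (2009) and Hardt and Rothblum (2010). The closest use of this idea that we know is Feldman's (2017) reduction from search to decision for statistical queries. We obtain the update direction by applying the hybrid argument of cryptography to the minimum training error.

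**Overview and Summary of Contributions**

- In Section 3 we define the *mutual fitting number* $\kappa(\epsilon)$. For every pair with a finite example space $\mathcal Z$, and constant accuracy and confidence, the benchmark-proper sample complexity lies between $\Omega(\kappa(2\epsilon))-1$ and $O(\kappa(\epsilon/2)\log(2|\mathcal Z|))$. On $\{0,1\}^D$ with binary labels, the logarithmic factor is $O(D)$, whereas the ERM bound can be too large by a factor exponential in $D$.

- In Section 4 we show that no estimator of the optimal error is much more economical than the training error. For a known teacher, and for agnostic learning, estimation and proper learning on finite domains are therefore equivalent up to logarithmic factors, powers of $1/\epsilon$, and a constant rescaling of $\epsilon$.

- In Section 5 we show that this equivalence fails on a countable domain, so the dependence on $|\mathcal Z|$ cannot be removed altogether.

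## 2. Formal Setup

The domain $\mathcal X$ and the label set $\mathcal Y$ are countable. A (partial) hypothesis is a map $h:\mathcal X\to\mathcal Y\cup\{\star\}$. Its loss on $z=(x,y)\in\mathcal X\times\mathcal Y$ is $\ell(h,z)=\mathbb 1[h(x)\ne y]$. We write $\mathcal L_P(h)$ for its expected loss under $P$ and $\mathcal L_{\mathbf z}(h)$ for its average loss on a sequence $\mathbf z$. Let $\mathrm{opt}_P(\mathcal H)=\inf_{h\in\mathcal H}\mathcal L_P(h)$. The map $P\mapsto\mathrm{opt}_P(\mathcal H)$ is 1-Lipschitz in total variation distance $\mathrm{TV}$.

We abbreviate $\mathbb E_{z\sim P}f(z)$ to $Pf$. We use Hoeffding's lemma: if $V$ lies in an interval of length $c$, then $\mathbb E e^{\theta(V-\mathbb EV)}\le e^{\theta^2c^2/8}$.

### 2.1. The Comparative Learning Framework

Fix nonempty classes $\mathcal S$ (the source) and $\mathcal B$ (the benchmark). A distribution $P$ is *realizable* if $\mathrm{opt}_P(\mathcal S)=0$. Every such distribution is supported on the *example space*

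$$\mathcal Z=\{(x,y)\in\mathcal X\times\mathcal Y: s(x)=y\text{ for some }s\in\mathcal S\},$$

which we assume is nonempty.

**Definition 1 (Benchmark-Proper Sample Complexity)** *The number $\mathrm n^{\mathrm{prop}}_{\mathcal S,\mathcal B}(\epsilon,\delta)$ is the least $n$ for which some learner with outputs in $\mathcal B$ has the following guarantee. For every realizable $P$, given at least $n$ independent examples from $P$, its output $b$ satisfies $\mathcal L_P(b)\le\mathrm{opt}_P(\mathcal B)+\epsilon$ with probability at least $1-\delta$.*

Our upper bounds use deterministic learners. Our lower bounds also hold for randomized ones.

Three special cases are of interest:

- A singleton source is a *known teacher* (Ben-David and Ben-David, 2011).
- The case $\mathcal S=\mathcal B$ is realizable proper PAC learning.
- Agnostic proper learning of a class $\mathcal H$ is a known-teacher problem on the domain $\mathcal X\times\mathcal Y$. The teacher is the constant function $h_1\equiv1$, and the students are the maps $(x,y)\mapsto\mathbb 1[h(x)=y]$ for $h\in\mathcal H$.

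The *agreement class* of Hu and Peale (2023) is $A_{\mathcal S,\mathcal B}=\{a_{s,b}:s\in\mathcal S,b\in\mathcal B\}$. Here $a_{s,b}(x)$ is the common label of $s$ and $b$ at $x$ if they have one, and $\star$ otherwise. Thus $a_{s,b}$ errs exactly when $s$ or $b$ does, and for every distribution $Q$,

$$\mathrm{opt}_Q(\mathcal B)\le\mathrm{opt}_Q(A_{\mathcal S,\mathcal B})\le\mathrm{opt}_Q(\mathcal B)+\mathrm{opt}_Q(\mathcal S).\tag{1}$$

## 3. Proper Comparative Learning and Overfitting

For a finite sequence $\mathbf z$ in $\mathcal Z$, let

$$M(\mathbf z)=\min_{a\in A_{\mathcal S,\mathcal B}}\sum_i\ell(a,z_i).$$

Inserting one example increases $M$ by $0$ or $1$. For a known teacher, $M$ is the number of training mistakes made by benchmark-ERM.

**Definition 2 (Mutual Optimism and Fitting Number)** *The mutual optimism of $(\mathcal S,\mathcal B)$ at sample size $k$ is*

$$\Gamma_k=\sup_Q\Big(\mathrm{opt}_Q(\mathcal B)-\frac1k\,\mathbb E_{\mathbf z\sim Q^k}M(\mathbf z)\Big),$$

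*where $Q$ ranges over all distributions on $\mathcal Z$. The mutual fitting number $\kappa(\epsilon)$ is the least $k\ge1$ with $\Gamma_k\le\epsilon$, or $\infty$ if there is none.*

**Example 1** Let $|\mathcal X|=d$ be even, let $\mathcal S=\{h_1\}$, and let $\mathcal B$ consist of the indicators of sets of size $d/2$. This is essentially the hard pair of Ashkezari and Urner (2025). Under the uniform distribution the optimal error is $1/2$, but any $d/2$ examples can be fit perfectly. Hence $\kappa(\epsilon)>d/2$ for $\epsilon<1/2$.

**Example 2** Small optimism does not imply that any ERM succeeds. Split $\mathcal X$ in Example 1 into $r\ge4$ equal blocks, and add to $\mathcal B$ the indicator of the complement of each block. Now $\mathrm{opt}_Q(\mathcal B)\le1/r$ for every $Q$, so $\kappa(1/r)=1$. However, on a sample of size at most $d/2$ that meets every block, every ERM returns a set of size $d/2$. Its error under the uniform distribution is $1/2$.

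**Example 3** Non-realizable distributions are needed in Definition 2. Let $\mathcal S=\mathcal B=\{0,1\}^{\mathcal X}$ with $|\mathcal X|=d$. Realizable distributions show no optimism. For $Q$ uniform on $\mathcal X\times\{0,1\}$, the optimal error is $1/2$. Since $M$ is at most the number of contradictory pairs of examples, $\mathbb EM/k\le(k-1)/(4d)$. Hence $\kappa(1/4)>d$.

Our main result shows that the fitting number governs every finite problem.

**Theorem 3** *Let $(\mathcal S,\mathcal B)$ be any pair of partial classes with finite example space $\mathcal Z$, and let $0<\epsilon,\delta\le1/2$. Then*

$$\frac{\epsilon^2\,\kappa(2\epsilon)}{3\ln(1/\epsilon)}-1\ \le\ \mathrm n^{\mathrm{prop}}_{\mathcal S,\mathcal B}(\epsilon,\delta)\ \le\ O\!\left(\frac{\kappa(\epsilon/2)\log(|\mathcal Z|/\delta)+\log(1/\epsilon)}{\epsilon^2}\right).$$

*The lower bound also holds for countable $\mathcal Z$. The upper bound is attained by one deterministic learner that is not given $\epsilon$, $\delta$ or $\kappa$.*

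The theorem follows from Lemmas 4 and 5.

### Proper learners rule out overfitting

The following lemma is a two-class version of the necessary condition of Shalev-Shwartz et al. (2010). The additional difficulty is that the learner has no guarantee on $Q$ itself.

**Lemma 4** *Let $0<\epsilon\le1/2$. Suppose a possibly randomized benchmark-proper learner uses $m$ examples and, on every realizable distribution, has excess error at most $\epsilon$ with probability at least $1/2$. Then for every $k\geq 1$,*

$$\Gamma_k\le\epsilon+\frac mk+\sqrt{\frac{(m+1)\ln(1/\epsilon)}{2k}}.$$

**Proof** Fix $Q$ and draw $\mathbf z\sim Q^k$. Independently draw uniform indices $J_1,\dots,J_m\in[k]$ and the learner's coins. Let $\hat b$ be the learner's output on $z_{J_1},\dots,z_{J_m}$. We claim that for every fixed $\mathbf z$,

$$\Pr\big[\mathcal L_{\mathbf z}(\hat b)\le M(\mathbf z)/k+\epsilon\big]\ge\epsilon^{m+1}.\tag{2}$$

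Let $a_{s,b}$ attain $M(\mathbf z)$, and let $I$ be the set of indices at which $s$ is correct. If $|I|<\epsilon k$, then $M(\mathbf z)/k>1-\epsilon$, and the event in (2) always holds.

Otherwise, all the $J_i$ fall in $I$ with probability at least $\epsilon^m$. Conditioned on this, the learner receives independent examples from the empirical distribution $P$ of $(z_i)_{i\in I}$, which is realizable. With conditional probability at least $1/2\ge\epsilon$, it then achieves $\mathcal L_P(\hat b)\le\mathcal L_P(b)+\epsilon$. In that case

$$k\,\mathcal L_{\mathbf z}(\hat b)\le k-|I|+|I|\big(\mathcal L_P(b)+\epsilon\big)\le M(\mathbf z)+\epsilon k.$$

This proves (2).

Let $\Delta=\mathcal L_Q(\hat b)-\mathcal L_{\mathbf z}(\hat b)$. Condition on the indices, the coins and the selected examples. At most $m$ positions are selected, and each contributes at most $1/k$ to $\Delta$. The other positions contribute independent centered terms. For $\theta>0$, Hoeffding's lemma gives

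$$\mathbb Ee^{\theta\Delta}\le\exp\Big(\frac{\theta m}k+\frac{\theta^2}{8k}\Big).$$

Put $G=\mathrm{opt}_Q(\mathcal B)-M(\mathbf z)/k-\epsilon$. Since $\hat b\in\mathcal B$, we have $\Delta\ge G$ on the event in (2). By (2) and Jensen's inequality, $\mathbb Ee^{\theta\Delta}\ge\epsilon^{m+1}e^{\theta\mathbb EG}$. Therefore

$$\mathbb EG\le\frac mk+\frac\theta{8k}+\frac{(m+1)\ln(1/\epsilon)}\theta.$$

Take $\theta=\sqrt{8k(m+1)\ln(1/\epsilon)}$. ∎

### A learner that trains on synthetic distributions

By Example 2, we cannot simply return a hypothesis that attains the minimum training error. Our learner instead maintains a synthetic distribution $Q_t$ and picks a student that is optimal for it. Real examples serve only to update $Q_t$ and, at the end, to choose among the students.

The learner is given a reference distribution $Q_1$ on $\mathcal Z$, a number $R\ge1$, and $2n$ examples. For each $k\in[n]$ it performs a separate run on the first $n$ examples, with $T=\lfloor n/k\rfloor$ rounds and step size $\eta=\sqrt{2R/T}$. Round $t$ has three steps.

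1. Choose $b_t\in\mathcal B$ with $\mathcal L_{Q_t}(b_t)\le\mathrm{opt}_{Q_t}(\mathcal B)+1/n$.

2. Read the next $k$ real examples $z_1,\dots,z_k$. For $z\in\mathcal Z$ define

$$g_t(z)=\frac1k\sum_{j=1}^k\mathbb E_{\mathbf w\sim Q_t^k}\Big[M(z_1,\dots,z_{j-1},z,w_{j+1},\dots,w_k)-M(z_1,\dots,z_{j-1},w_{j+1},\dots,w_k)\Big].$$

3. Set $u_t(z)=\ell(b_t,z)-g_t(z)$ and $Q_{t+1}(z)\propto Q_t(z)\,e^{\eta u_t(z)}$.

Among the students $b_t$ from all runs, the learner returns one with the fewest mistakes on the last $n$ examples.

The score $g_t(z)\in[0,1]$ is the average cost of adding $z$ to a partly real, partly synthetic training set. The update favors examples that the current student gets wrong but that are cheap to fit.

**Lemma 5** *Let $\mathcal Z$ be countable, and let $P$ be realizable with $\mathrm{KL}(P\|Q_1)\le R$. With probability at least $1-\delta$, the output $\hat b$ satisfies*

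$$\mathcal L_P(\hat b)\le\mathrm{opt}_P(\mathcal B)+\min_{k\in[n]}\left\{\Gamma_k+6\sqrt{\frac{k\,(R+\ln(2/\delta))+\ln n}{n}}\right\}.$$

**Proof** Consider the run for a minimizing $k$. Write $\mathbb E_t$ for expectation conditioned on the earlier batches, which determine $Q_t$ and $b_t$. Let $V_t=Pg_t-Q_tg_t\in[-1,1]$.

*Hybrid argument.* Let $H_j$ be the expectation of $M$ on $j$ examples from $P$ and $k-j$ examples from $Q_t$, all independent. Consider the first $M$-term in the $j$-th summand of $g_t(z)$. Its expectation is $H_j$ when $z\sim P$ and $H_{j-1}$ when $z\sim Q_t$. The second $M$-term does not depend on $z$. Hence

$$\mathbb E_tV_t=\frac1k\sum_{j=1}^k(H_j-H_{j-1})=\frac{H_k-H_0}k.$$

The expectation of a minimum is at most the infimum of the expectations. By (1) and realizability, this gives $H_k/k\le\mathrm{opt}_P(\mathcal B)$. Definition 2 gives $H_0/k\ge\mathrm{opt}_{Q_t}(\mathcal B)-\Gamma_k$. Thus

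$$\mathbb E_tV_t\le\mathrm{opt}_P(\mathcal B)-\mathrm{opt}_{Q_t}(\mathcal B)+\Gamma_k.\tag{3}$$

*Relative entropy.* Since $u_t$ takes values in $[-1,1]$, Hoeffding's lemma gives

$$\mathrm{KL}(P\|Q_t)-\mathrm{KL}(P\|Q_{t+1})=\eta Pu_t-\ln Q_te^{\eta u_t}\ge\eta(Pu_t-Q_tu_t)-\frac{\eta^2}2.$$

We sum over $t$ and use that relative entropy is nonnegative:

$$\sum_{t=1}^T\big(\mathcal L_P(b_t)-\mathcal L_{Q_t}(b_t)-V_t\big)\le\frac R\eta+\frac{\eta T}2=\sqrt{2RT}.\tag{4}$$

By the Azuma–Hoeffding inequality, $\sum_t(V_t-\mathbb E_tV_t)\le\sqrt{2T\ln(2/\delta)}$ with probability at least $1-\delta/2$. Combine this with (3), (4) and the choice of $b_t$. The terms $\mathrm{opt}_{Q_t}(\mathcal B)$ cancel. Since $T\ge n/(2k)$, we obtain

$$\frac1T\sum_{t=1}^T\mathcal L_P(b_t)\le\mathrm{opt}_P(\mathcal B)+\Gamma_k+\frac1n+2\sqrt{\frac{kR}n}+2\sqrt{\frac{k\ln(2/\delta)}n}.$$

*Validation.* There are at most $n^2$ candidates, and they are independent of the last $n$ examples. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the error of $\hat b$ exceeds that of the best candidate by at most $2\sqrt{\ln(2n/\delta)/n}$.

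Finally, $1/n\le\sqrt{kR/n}$. By the Cauchy–Schwarz inequality, the error terms other than $\Gamma_k$ sum to at most

$$\sqrt{17}\,\sqrt{\frac{kR+k\ln(2/\delta)+\ln(2n/\delta)}n}\le6\sqrt{\frac{k(R+\ln(2/\delta))+\ln n}n}.$$

∎

**Proof of Theorem 3** For the upper bound, apply Lemma 5 with $Q_1$ uniform, $R=1+\ln|\mathcal Z|$ and $k=\kappa(\epsilon/2)$. If the sample size is odd, discard one example.

For the lower bound, we may assume that $m=\mathrm n^{\mathrm{prop}}_{\mathcal S,\mathcal B}(\epsilon,\delta)$ is finite. Take $k=\lceil2(m+1)\ln(1/\epsilon)/\epsilon^2\rceil$ in Lemma 4. Each of the last two terms there is at most $\epsilon/2$. Hence $\kappa(2\epsilon)\le k\le3(m+1)\ln(1/\epsilon)/\epsilon^2$. ∎

**Remark 6 (Implementation)** In Step 2 one may use a single random pair $(j,\mathbf w)$ in place of the average. This leaves (3), and hence the proof, unchanged. For finite $\mathcal Z$, each round of this randomized version needs one weighted ERM call for $\mathcal B$ and $|\mathcal Z|+1$ evaluations of $M$.

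**Remark 7 (Pruning the benchmark)** A deterministic learner with $n$ examples has at most $|\mathcal Z|^n$ outputs. On finite domains, learning is therefore easily seen to be equivalent, up to factors like those in Theorem 3, to the existence of a small subclass of $\mathcal B$ that is nearly optimal for every realizable $P$. Theorem 3 supplies the dual statement: if there is no such subclass, then a single distribution witnesses this by overfitting.

## 4. Estimating the Benchmark Error

Before distilling a model, one may want to know how good the best student is. Under distributional assumptions, such estimates can be much cheaper than learning (Kong and Valiant, 2018). We show that for a known teacher on a finite domain, little can be saved without such assumptions.

**Definition 8 (Benchmark Estimator)** *An $\epsilon$-estimator with $m$ examples is a possibly randomized map $\phi:\mathcal Z^m\to[0,1]$ such that every distribution $Q$ on $\mathcal Z$ satisfies*

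$$\mathrm{opt}_Q(\mathcal B)-\epsilon\ \le\ \mathbb E_{\mathbf z\sim Q^m}\,\phi(\mathbf z)\ \le\ \mathrm{opt}_Q(A_{\mathcal S,\mathcal B})+\epsilon.$$

For a known teacher the two optima coincide, so every estimator of $\mathrm{opt}_Q(\mathcal B)$ with expected absolute error at most $\epsilon$ qualifies. For general sources the definition also constrains $\phi$ on non-realizable distributions, as Example 3 requires.

The training error $M/k$ is an $\epsilon$-estimator for $k=\kappa(\epsilon)$. No estimator does much better.

**Theorem 9** *Let $\mathcal Z$ be countable and $0<\epsilon\le1/2$. If $(\mathcal S,\mathcal B)$ has an $\epsilon$-estimator with $m\ge1$ examples, then*

$$\kappa(7\epsilon)=O\!\left(\frac{m\log(m/\epsilon)}\epsilon+\frac1{\epsilon^2}\right).$$

We show that a distribution and its empirical version become indistinguishable after each is slightly perturbed. The method is Poisson moment matching, developed for particular symmetric properties by Raskhodnikova et al. (2009), Valiant and Valiant (2011), and Wu and Yang (2016).

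**Proof** Set

$$\lambda=2\big(m+\ln(1/\epsilon)\big),\qquad L=\lceil\log_2(2\lambda/\epsilon)\rceil,\qquad\tau=\frac L{4e\lambda},\qquad k=\Big\lceil\max\Big\{\frac{4e\lambda L}\epsilon,\frac1{\epsilon^2}\Big\}\Big\rceil.$$

This $k$ has the claimed order, and $1/k\le\tau$. We prove that $\Gamma_k\le7\epsilon$.

*Matching moments.* Let $p$ be a polynomial of degree at most $L$. Markov's polynomial inequality states that $\max|p'|\le(2L^2/\tau)\max|p|$, with both maxima taken over $[0,\tau]$. Hence $|p(1/k)-p(0)|\le2\epsilon\max|p|$.

The dual unit ball of this finite-dimensional space of polynomials is the convex hull of the signed point evaluations. So there is a finitely supported signed measure $\rho=\rho^+-\rho^-$ on $[0,\tau]$, with $\|\rho\|_1\le 2\epsilon$, such that $p(1/k)-p(0)=\int p\,d\rho$ for all these $p$. Taking $p=1$ shows that $\rho^+$ and $\rho^-$ each have mass at most $\epsilon$. Writing $\delta_t$ for a point mass, the measures

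$$\sigma_0=\delta_0+\rho^+,\qquad\sigma_1=\delta_{1/k}+\rho^-$$

have equal moments of orders $0,\dots,L$, and each has mass at most $2$.

*Two random distributions.* Fix $Q$. For $i\in\{0,1\}$, build a random measure $\mu_i$ on $\mathcal Z$ from independent contributions, one for each point mass in the above expression for $\sigma_i$:

- A mass $w$ at $t>0$ contributes $\mathrm{Poi}(w/t)$ independent points from $Q$, each with weight $t$.
- A mass $w$ at $0$ contributes the measure $wQ$.

In both cases the expected total weight is $w$. Thus

$$\mu_0=Q+\xi_0,\qquad\mu_1=\frac1k\sum_{j\le N}\delta_{z_j}+\xi_1,$$

where $N\sim\mathrm{Poi}(k)$, the points $z_1,z_2,\dots$ are independent draws from $Q$, and $\mathbb E\|\xi_i\|_1\le\epsilon$.

Let $\hat Q$ be the empirical distribution of $z_1,\dots,z_k$. Let $\bar\mu_i$ be $\mu_i$ normalized to mass one, with $\bar\mu_1=\hat Q$ if $\mu_1=0$. For a probability measure $\nu$ we have $\mathrm{TV}(\bar\mu_i,\nu)\le\|\mu_i-\nu\|_1$. Also $\mathbb E|N-k|/k\le k^{-1/2}\le\epsilon$. Hence

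$$\mathbb E\,\mathrm{TV}(\bar\mu_0,Q)\le\epsilon,\qquad\mathbb E\,\mathrm{TV}(\bar\mu_1,\hat Q)\le2\epsilon.\tag{5}$$

*Indistinguishability.* Given $\mu_i$, let $\mathbf v_i$ be a sequence of $\mathrm{Poi}(\lambda\|\mu_i\|_1)$ independent draws from $\bar\mu_i$. Equivalently, copy each point of weight $t$ a $\mathrm{Poi}(\lambda t)$ number of times, draw $\mathrm{Poi}(\lambda w)$ single points from $Q$ for each contribution $wQ$, and shuffle.

By Poisson thinning, the numbers of groups of exactly $j$ copies, for $j\ge1$, are independent Poisson variables with means

$$\nu_{i,j}=\lambda\int e^{-\lambda t}\frac{(\lambda t)^{j-1}}{j!}\,d\sigma_i(t),$$

where $0^0=1$. Each group is located at an independent draw from $Q$. So the laws of $\mathbf v_0$ and $\mathbf v_1$ are within total variation distance $\sum_j|\nu_{0,j}-\nu_{1,j}|$.

Expand the exponential. Terms of degree at most $L$ in $t$ cancel, and the moments of order $r>L$ differ by at most $2\tau^r$. Moreover $\sum_{a+j-1=r}1/(a!\,j!)\le2^r/r!$, where $a\ge0$ and $j\ge1$. Using $r!\ge(r/e)^r$, we get

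$$\sum_j|\nu_{0,j}-\nu_{1,j}|\le2\lambda\sum_{r>L}\frac{(2\lambda\tau)^r}{r!}\le2\lambda\sum_{r>L}2^{-r}\le\epsilon.\tag{6}$$

*Running the estimator.* Let $W_i$ be the value of $\phi$ on the first $m$ entries of $\mathbf v_i$, or $0$ if there are fewer than $m$. Since $\|\mu_0\|_1\ge1$, the sequence $\mathbf v_0$ is too short with probability at most

$$2^m\,\mathbb E\,2^{-\mathrm{Poi}(\lambda)}=2^me^{-\lambda/2}\le\epsilon.$$

Definition 8 and (5) now give

$$\mathbb EW_0\ge\mathrm{opt}_Q(\mathcal B)-3\epsilon,\qquad\mathbb EW_1\le\mathbb E\,\mathrm{opt}_{\hat Q}(A_{\mathcal S,\mathcal B})+3\epsilon.$$

By (6), $\mathbb EW_0\le\mathbb EW_1+\epsilon$. Since $\mathrm{opt}_{\hat Q}(A_{\mathcal S,\mathcal B})=M(z_1,\dots,z_k)/k$ and $Q$ was arbitrary, $\Gamma_k\le7\epsilon$. ∎

Theorems 3 and 9 together give the following.

**Corollary 10** *Let $\mathcal Z$ be finite, $0<\epsilon\le1/28$ and $0<\delta\le1/2$. If $(\mathcal S,\mathcal B)$ has an $\epsilon$-estimator with $m\geq1$ examples, then*

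$$\mathrm n^{\mathrm{prop}}_{\mathcal S,\mathcal B}(14\epsilon,\delta)=O\!\left(\Big(\frac{m\log(m/\epsilon)}{\epsilon^3}+\frac1{\epsilon^4}\Big)\log\frac{|\mathcal Z|}\delta\right).$$

Conversely, Lemma 4 turns any benchmark-proper learner into an estimator. The factor $\log m$ in Theorem 9 is necessary. In Example 1 the optimal error is the mass of the lightest half of the domain, which can be estimated to constant accuracy from $O(d/\log d)$ examples (Valiant and Valiant, 2011).

**Remark 11 (General losses)** Consider any loss $\ell:\mathcal B\times\mathcal Z\to[0,1]$, with all distributions on a finite set $\mathcal Z$ allowed. Put $M(\mathbf z)=\inf_b\sum_i\ell(b,z_i)$, and replace $A_{\mathcal S,\mathcal B}$ by $\mathcal B$. The increments of $M$ lie in $[0,1]$, so the proofs of Lemma 5 and Theorem 9 apply unchanged. Corollary 10 therefore holds for every bounded stochastic optimization problem on a finite sample space.

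## 5. The Dependence on the Domain Is Necessary

Lemma 4 and Theorem 9 do not involve $|\mathcal Z|$, so one might expect that it can be removed from Theorem 3 as well. This is false even for a known teacher.

**Theorem 12** *There is a pair of total binary classes on a countable domain, with $\mathcal S=\{h_1\}$, such that*

$$\kappa(\epsilon)=O\big(\epsilon^{-3}\log(1/\epsilon)\big)\quad\text{for }0<\epsilon\le 1/2,\qquad\text{but}\qquad\mathrm n^{\mathrm{prop}}_{\mathcal S,\mathcal B}(1/4,1/8)=\infty.$$

Changing one example changes $M/k$ by at most $1/k$. By McDiarmid's inequality, the training error of this pair therefore estimates the optimal error to within $\epsilon$, with high probability, from $\tilde O(1/\epsilon^3)$ examples.

For a graph $G$, let $\mathcal B_G$ consist of the indicators of its cliques, and let the teacher be $h_1$. We identify examples with vertices. We use the following theorem, which Brukhim et al. (2022) introduced to learning theory in order to separate the Natarajan and DS dimensions.

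**Theorem 13 (Januszkiewicz and Świątkowski, 2003; see also Brukhim et al., 2022)** *For every $d\ge2$ there are a finite graph $G_d$ and a nonempty family $\mathcal K_d$ of its $d$-cliques such that:*

- *$G_d$ has no induced 4-cycle and no clique of size $d+1$;*
- *for every $K\in\mathcal K_d$ and $v\in K$, there is $v'\ne v$ with $(K\setminus\{v\})\cup\{v'\}\in\mathcal K_d$.*

Here $G_d$ is the 1-skeleton of a pseudomanifold without empty squares, and $\mathcal K_d$ is its set of facets.

We first bound the optimism. The proof uses a container argument in the style of Kleitman and Winston (1982) and of the clique tester of Goldreich et al. (1998).

**Lemma 14** *If a countable graph $G$ has no induced 4-cycle, then for all integers $k,t\ge1$ the pair $(\{h_1\},\mathcal B_G)$ satisfies*

$$\Gamma_k\le\frac2t+\frac tk+\sqrt{\frac{t\ln(k+1)}{2k}}.$$

**Proof** Fix $Q$, and let $\omega=1-\mathrm{opt}_Q(\mathcal B_G)$ be the supremum of the masses of cliques. Write $N[v]$ for the closed neighborhood of $v$. For a finite vertex set $U$, put

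$$C(U)=\bigcap_{u\in U}N[u],\qquad D(U)=\big\{v\in C(U):Q(C(U)\setminus N[v])\le1/t\big\},$$

where $C(\emptyset)$ is the whole vertex set.

First, $Q(D(U))\le\omega+2/t$. This is clear if $D(U)$ is a clique. Otherwise choose distinct nonadjacent $u,v\in D(U)$. Their common neighbors form a clique, since two nonadjacent common neighbors would give an induced 4-cycle. By the definition of $D(U)$, this clique has mass at least $Q(C(U))-2/t\geq Q(D(U))-2/t$.

Second, every clique $K$ lies in $D(U)$ for some $U\subseteq K$ with $|U|\le t$. Start from $U=\emptyset$, and add a vertex of $K\setminus D(U)$ to $U$ as long as one exists. We always have $K\subseteq C(U)$, so each step lowers $Q(C(U))$ by more than $1/t$. The process stops within $t$ steps.

Now draw $z_1,\dots,z_k$ from $Q$. For $I\subseteq[k]$ with $|I|\le t$, let $D_I=D(\{z_i:i\in I\})$ and

$$\Delta_I=\frac1k\sum_{i\notin I}\big(\mathbb 1[z_i\in D_I]-Q(D_I)\big).$$

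Conditioning on $(z_i)_{i\in I}$ gives $\mathbb Ee^{\theta\Delta_I}\le e^{\theta^2/(8k)}$. There are at most $(k+1)^t$ sets $I$, so

$$\mathbb E\max_I\Delta_I\le\sqrt{\frac{t\ln(k+1)}{2k}}.$$

An empirically optimal clique can be taken to consist of sample points, so it lies in some $D_I$. Therefore

$$1-M(\mathbf z)/k\le\omega+2/t+t/k+\max_I\Delta_I.$$

Taking expectations proves the lemma. ∎

**Proof of Theorem 12** Let $G$ be the disjoint union of the graphs $G_d$. It has no induced 4-cycle. Lemma 14 with $t=\lceil6/\epsilon\rceil$ gives the bound on $\kappa$.

Consider any benchmark-proper learner with $m$ examples, and choose $d\ge\max\{2,4m\}$. Draw $K$ uniformly from $\mathcal K_d$, and let $P_K$ be uniform on $K$. Then $\mathrm{opt}_{P_K}(\mathcal B_G)=0$. Draw the sample and a test point $v$ from $P_K$. With probability at least $1-m/d\ge3/4$, the sample does not contain $v$.

Condition on this event, on the sample, on the learner's coins, and on $F=K\setminus\{v\}$. All possible triples of clique, test point and sample are equally likely. So $v$ is now uniform over the vertices that complete $F$ to a member of $\mathcal K_d$.

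There are at least two such vertices. They are pairwise nonadjacent, because $G_d$ has no clique of size $d+1$. The learner's clique contains at most one of them, so it errs on $v$ with conditional probability at least $1/2$.

Its expected error is thus at least $3/8$ for some $K$. A learner with $\epsilon=1/4$ and $\delta=1/8$ would have expected error at most $\frac14+\frac34\cdot\frac18<\frac38$. ∎

The same proof applied to a single graph $G_d$ gives finite problems with $\mathrm n^{\mathrm{prop}}_{\mathcal S,\mathcal B}(1/4,1/8)>d/4$, whose fitting numbers are bounded independently of $d$.

## 6. Conclusion

On finite example spaces, three quantities agree up to logarithmic factors, powers of $1/\epsilon$ and constant rescalings of $\epsilon$: the benchmark-proper sample complexity, the mutual fitting number, and the cost of estimation in the sense of Definition 8. A single learner attains the upper bound for every pair. On countable domains its guarantee persists for distributions within bounded relative entropy of a known reference, but it fails in general.

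Two gaps remain. Our bounds differ by a factor of about $\epsilon^{-4}$, so they do not determine the exponent of $1/\epsilon$, which Ashkezari and Urner (2025) also ask about. In addition, Theorem 12 shows only that some dependence on $|\mathcal Z|$ is needed. We do not know whether it must be logarithmic.
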